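# Uncomputable conjugate times in linear-quadratic optimal control problems with inequality control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the second-order sufficient condition in autonomous linear-quadratic problems with rational coefficients, a fixed initial state, a free terminal state, and controls in a polyhedral cone. The Hamiltonian is assumed to be convex in the control and to grow quadratically on the cone. The condition then holds exactly for horizons shorter than the first conjugate time. We prove that the finite conjugate times of these problems are precisely the positive left-computable real numbers, and that all of them occur in one fixed dimension under the constraint $u\ge0$. Hence a conjugate time can be uncomputable, and the sufficient condition is undecidable. If the strengthened Legendre condition holds on the whole control space, as it must when there is a single inequality, then every finite conjugate time is computable.

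**Keywords:** critical cone, quadratic form, second-order sufficient condition, quadratic growth of the Hamiltonian, conjugate time, inequality control constraints, computability

## 1. Introduction

For a horizon $T>0$, consider the problem

$$\min\ J_T(u):=\langle Nx(T),x(T)\rangle+\int_0^T\big(\langle Qx,x\rangle+2\langle Ex,u\rangle+\langle Ru,u\rangle\big)\,dt, \tag{1}$$

$$\dot x=Ax+Bu,\qquad x(0)=0, \tag{2}$$

$$u(t)\in U:=\{u\in\mathbb R^m:\ Gu\le0\}\quad\text{for a.a. }t\in[0,T]. \tag{3}$$

Here $x\in\mathbb R^n$, all matrices are constant and rational, $N,Q,R$ are symmetric, and $U\ne\{0\}$. At the extremal $\hat u=0$ the critical cone consists of all admissible pairs, and the second variation is $2J_T$. The second-order sufficient condition therefore reads

$$\exists\,c>0:\qquad J_T(u)\ge c\|u\|_2^2\quad\text{for all admissible }u. \tag{4}$$

By homogeneity, (4) is also equivalent to local quadratic growth of the cost.

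Second-order theory for control constraints reduces optimality to inequalities of this kind; see Milyutin and Osmolovskii (1998), Bonnans and Osmolovskii (2010) and Osmolovskii (2012). Our starting point is Osmolovskii (2022). For one regular inequality constraint, it derives a weak local minimum from positive definiteness on the critical cone, together with quadratic growth of the Hamiltonian at the times when $H_u$ is small but nonzero. A version for several inequalities is stated in Osmolovskii and Veliov (2024, Theorem 4.2).

Osmolovskii (2022) points to the Riccati equation as the usual way to verify positive definiteness, and asks for sufficient conditions under a general constraint $u\in U$. Without constraints the Riccati test is exact: (4) holds until the first conjugate time, at which the Riccati solution blows up. With constraints, the tests of Zeidan (1994) and Maurer and Pickenhain (1995) work on a subspace containing the critical cone, and in general they are only sufficient. We ask whether the conjugate time on the cone itself can be computed by any method.

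The answer depends on the difference between quadratic growth of the Hamiltonian on $U$ and the strengthened Legendre condition on $\mathbb R^m$.

- If $R$ is positive semidefinite and is positive on $U\setminus\{0\}$, the finite conjugate times are exactly the positive numbers that can be approximated from below by an algorithm (Theorem 2.1). Chaitin's halting probability is one of them. In particular, no exact criterion for quadratic growth can be checked by a terminating algorithm, even when $U$ is an orthant.
- If $R$ is positive definite, every finite conjugate time is computable (Theorem 2.2). For one inequality the two hypotheses coincide, so the phenomenon requires several constraints.

Conjugate points of quadratic forms were studied abstractly by Hestenes (1951), and on cones by Dmitruk (1984). For controllable unconstrained problems with fixed ends, Agrachev, Rizzi and Silveira (2015) determine the existence of conjugate times from the Jordan form of the Hamiltonian matrix. In finite dimensions, positivity of a quadratic form on an orthant is hard to check (Murty and Kabadi, 1987), but it is decidable (Tarski, 1951).

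Undecidability is known for reachability in discrete-time linear systems with nonconvex control sets (Fijalkow et al., 2019), for bounded-time reachability in hybrid automata (Brihaye et al., 2011), and for Lyapunov stability of polynomial vector fields (Korda, 2026). Graça, Zhong and Buescu (2009) obtain an uncomputable existence time for a differential equation with a computable analytic right-hand side. In (1)–(3), by contrast, the data are finitely many rational numbers, the dynamics is linear, and the control set is convex.

Our construction borrows three devices from the theory of analog computation: simulation of machines by piecewise linear maps (Koiran, Cosnard and Garzon, 1994), iteration by two alternating registers (Branicky, 1995), and compression of infinitely many steps into finite time (Asarin and Maler, 1998). The work here is to realize them as zeros of a nonnegative quadratic functional, starting from the zero state, with a convex Hamiltonian, and so that the length of the trajectory records the outcome of the computation.

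Section 2 gives the assumptions, the basic properties of the conjugate time, and the results. Section 3 proves Theorem 2.1 and its corollary. Section 4 proves Theorem 2.2.

## 2. Main results

Along the zero extremal the Hamiltonian is $u\mapsto\langle Ru,u\rangle$. We make two assumptions on it.

**Assumption 2.1** (convexity) *The matrix $R$ is positive semidefinite.*

**Assumption 2.2** (quadratic growth of the Hamiltonian) *There is $C>0$ such that $\langle Ru,u\rangle\ge C|u|^2$ for all $u\in U$.*

A control is *admissible* if it belongs to $L^2$ and satisfies (3). Bounded admissible controls are dense among these, so (4) is unchanged if only bounded controls are used. Set

$$\lambda(T)=\inf\{J_T(u):\ u\text{ admissible},\ \|u\|_2=1\},\qquad T^*=\sup\{T>0:\ \lambda(T)>0\}.$$

We call $T^*$ the *first conjugate time*. Since the right end is free, it could also be called the first focal time.

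Solving (2), we can write

$$J_T(u)=\mathcal R(u)+\int_0^T\!\!\int_0^T\langle k_T(t,s)u(s),u(t)\rangle\,ds\,dt,\qquad \mathcal R(u):=\int_0^T\langle Ru,u\rangle\,dt. \tag{5}$$

On each of the triangles $s<t$ and $s>t$, the kernel is given by a smooth function of $(T,t,s)$, explicit in terms of matrix exponentials and their integrals. In particular, the double integral is weakly sequentially continuous on $L^2$.

**Proposition 2.1** *Under Assumptions 2.1 and 2.2, $T^*>0$, and $\lambda(T^*)=0$ if $T^*<\infty$. The following are equivalent: condition (4) fails; $T\ge T^*$; there is an admissible $u\neq0$ with $J_T(u)\le0$.*

**Proof** Prefixing a control by an interval on which it vanishes changes neither its cost nor its norm. Hence $\lambda$ is nonincreasing.

After the substitution $u(t)=T^{-1/2}\tilde u(t/T)$, the kernel in (5) becomes $Tk_T(Tt,Ts)$ on $[0,1]^2$. This kernel is continuous in $T$ in the $L^2$ norm and tends to zero as $T\to0$. Thus $\lambda$ is continuous and is positive for small $T$. This proves the first sentence and the first equivalence.

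Let $\lambda(T)\le0$. Take a minimizing sequence $u_j$ with $\|u_j\|_2=1$ that converges weakly to some $u$. Then $u$ is admissible, and $J_T(u)\le0$ because $\mathcal R$ is convex. If $u$ were zero, (5) would give $\liminf J_T(u_j)\ge C$, a contradiction. The converse is immediate. □

The next example shows that a form can remain degenerate on all horizons beyond $T^*$. It rests on the extremal property of the parabolic density found by Hodges and Lehmann (1956), and it will be a component of our construction.

**Example 2.1** Let $u_0\ge0$ be scalar, and let

$$\dot\mu_0=u_0,\qquad\dot\mu_1=\mu_0,\qquad\dot\mu_2=2\mu_1,\qquad\mu(0)=0, \tag{6}$$

so that $\mu_j(t)=\int_0^t(t-s)^ju_0(s)\,ds$. Put

$$J^0_T(u_0)=\int_0^Tu_0^2\,dt+\Big(\tfrac32(\mu_0\mu_2-\mu_1^2)-\tfrac9{10}\mu_0^2\Big)\Big|_{t=T}.$$

Let $\beta(t)=\frac34(1-t^2)^+$. Then $\int\beta=1$, $\int t^2\beta=\frac15$ and $\int\beta^2=\frac35$.

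Take $u_0\ne0$, extend it by zero, and denote its integral by $\rho$ and its barycenter by $\bar t$. At $t=T$ we have $\mu_0\mu_2-\mu_1^2=\rho\int(t-\bar t)^2u_0\,dt$. Since $\beta(t)\ge\frac34(1-t^2)$, expanding the square gives

$$J^0_T(u_0)\ge\|u_0-\rho\beta(\cdot-\bar t)\|^2_{L^2(\mathbb R)},$$

with equality if $u_0$ is supported in $[\bar t-1,\bar t+1]$. Consequently $J^0_T\ge0$, and its nonzero zeros are exactly

$$u_0=\rho\,\beta(\cdot-\bar t),\qquad\rho>0,\quad[\bar t-1,\bar t+1]\subset[0,T]. \tag{7}$$

Here $T^*=2$.

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *left-computable* if it is the supremum of a computably enumerable set of rationals. Left-computable numbers need not be computable (Specker, 1949). The halting probability of Chaitin (1975) is a well-known example.

**Proposition 2.2** *There is an algorithm which, given a problem satisfying Assumptions 2.1 and 2.2 and a rational $T>0$, stops if and only if (4) holds. Hence $T^*$ is left-computable whenever it is finite.*

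**Proof** A rational constant $C$ for Assumption 2.2 can be found by Tarski's algorithm.

Divide $[0,T]$ into $\nu$ equal intervals. Let $\bar u$ and $\bar k$ be the averages of $u$ and $k_T$ over these intervals and over the corresponding squares. Put

$$\varepsilon_\nu=\|k_T-\bar k\|_2,\qquad \lambda_\nu=\min\{J_T(v):\ v\text{ an admissible step control on this mesh},\ \mathcal R(v)=1\}.$$

The minimum is taken over a compact semialgebraic set. Both numbers are computable uniformly in $\nu$, and $\varepsilon_\nu\to0$.

If $u$ is admissible, so is $\bar u$, and $\mathcal R(u)\ge\mathcal R(\bar u)$ by convexity. The double integrals in (5) for $u$ and $\bar u$ differ by at most $\varepsilon_\nu\|u\|_2^2$. Therefore

$$J_T(u)\ge J_T(\bar u)+\mathcal R(u)-\mathcal R(\bar u)-\varepsilon_\nu\|u\|_2^2\ge\big(\min\{\lambda_\nu,1\}-\varepsilon_\nu/C\big)\mathcal R(u).$$

So (4) holds if $\min\{\lambda_\nu,1\}>\varepsilon_\nu/C$ for some $\nu$. Conversely, (4) gives $\lambda_\nu\ge c/\|R\|$ for all $\nu$, and then this strict inequality holds for large $\nu$. The algorithm searches for such a $\nu$, testing all candidates with increasing precision. □

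The main theorem says that there is no other restriction on $T^*$.

**Theorem 2.1** (classification of conjugate times) *There are integers $n_0,m_0$ such that, for $\tau\in(0,\infty]$, the following are equivalent:*

*(i) $\tau$ is left-computable or $\tau=\infty$;*

*(ii) $\tau$ is the first conjugate time of a problem (1)–(3) satisfying Assumptions 2.1 and 2.2;*

*(iii) $\tau$ is the first conjugate time of such a problem in which $n=n_0$, $m=m_0$, $U=\mathbb R^{m_0}_+$, and $J_T\ge0$ on admissible controls for every $T$.*

**Corollary 2.1**

*(a) There is a single problem of type (iii) for which $T^*$ is finite and uncomputable, and for which no algorithm decides, given a rational $T$, whether (4) holds. If its cost is replaced by $J_T(u)-|x(T)|^4$, then $\hat u=0$ is a weak local minimizer exactly when $T<T^*$.*

*(b) No algorithm distinguishes the problems of type (iii) with $T^*=5$ from those with $T^*=\infty$, even if one of these two cases is known to hold.*

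*(c) Consider the Mayer problems*

$$\min F(x(0),x(1)),\qquad\dot x=f(x,u),\qquad u\ge0,$$

*in fixed sufficiently large dimensions, where $F$ and $f$ are rational polynomials of degree at most two. Suppose that $(x,u)=0$ is an extremal along which the Hamiltonian is convex in $u$ and grows quadratically on the orthant. No algorithm decides whether the second variation $\Omega$ satisfies $\Omega\ge c(|x(0)|^2+\|u\|_2^2)$ on the critical cone for some $c>0$.*

Part (c) concerns Assumption 2.4 of Osmolovskii (2022), with several sign constraints in place of one inequality. The second theorem shows that $R$ has to be singular in part (a).

**Theorem 2.2** (the strengthened Legendre case) *If $R$ is positive definite and $T^*<\infty$, then $T^*$ is computable. This applies to every problem (1)–(3) that has a single inequality constraint, satisfies Assumption 2.2, and has $T^*<\infty$.*

Thus, under Assumptions 2.1 and 2.2, a valid condition (4) can always be confirmed by discretization, and $T^*$ can be approached from below. In general, however, failure of (4) cannot be certified, and the error of these lower bounds has no computable estimate tending to zero.

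## 3. Proof of Theorem 2.1 and Corollary 2.1

The implication (iii)⇒(ii) is trivial, and (ii)⇒(i) follows from Proposition 2.2. It remains to prove (i)⇒(iii).

Let $W_1,W_2,\dots$ be a standard listing of the computably enumerable sets of nonnegative dyadic rationals, and put

$$\omega_k=\sup(W_k\cup\{0\})\in[0,\infty].$$

Every left-computable number in $[0,1]$ equals some $\omega_k$. We shall compute from $k$ a problem $\mathcal P_k$ of type (iii) such that

$$T^*=5+\omega_k\quad\text{if }\omega_k\le1,\qquad T^*=\infty\quad\text{if }\omega_k>1. \tag{8}$$

In outline, a nonzero control of zero cost must first produce the pulse (7), which starts a clock. It must then choose a number $\alpha$, run an infinite computation that verifies $\alpha\ge\omega_k$, and wait for a time $\alpha$.

### Step 1°. A machine that tests $\alpha\ge\omega_k$

Consider a machine with finitely many states $q$, finitely many counters $X_i\in\{0,1,2,\dots\}$, and two real registers $h,r$. Each state carries one of the following instructions:

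1. increase $X_i$ by one and go to $q'$;
2. if $X_i=0$, go to $q'$; otherwise decrease $X_i$ by one and go to $q''$;
3. replace $h$ by $h/2$ and go to $q'$;
4. replace $(h,r)$ by $(1,r-h)$ and go to $q'$.

Instructions 1 and 2 suffice for arbitrary computations (Minsky, 1967). We may therefore fix one program with the following behavior. It starts in state $q_0$ with $X_1=k$, the other counters zero, $h=1$ and $r=\alpha$. It runs forever and enumerates $W_k$. Whenever the maximum found so far, initially zero, increases by $l2^{-j}$, the program repeats $l$ times a block consisting of $j$ instructions of type 3 and one of type 4.

Throughout the run $0<h\le1$. The register $r$ is nonincreasing and tends to $\alpha-\omega_k$.

### Step 2°. A piecewise linear contraction

Write $z=(s,X,h,r)\in\mathbb R^d$, where $s$ has one coordinate $s_q$ for each state. Denote the coordinate vectors by $e_q,e_{X_i},e_h,e_r$. A configuration in state $q$ is coded by $s=e_q$ and the contents of the counters and registers.

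According to the type of the instruction in state $q$, define $D_q(z)$ as

1. $s_q(e_{q'}-e_q+e_{X_i})$;
2. $s_q(e_{q'}-e_q)+\min\{s_q,X_i\}(e_{q''}-e_{q'}-e_{X_i})$;
3. $s_q(e_{q'}-e_q)-\frac12\min\{s_q,h\}e_h$;
4. $s_q(e_{q'}-e_q+e_h)-\min\{s_q,h\}(e_h+e_r)$.

On the code of a configuration with $0<h\le1$, only the term belonging to the current state can be nonzero. The map $z\mapsto z+\sum_qD_q(z)$ then gives the code of the next configuration.

This map is continuous and positively homogeneous. Multiplying it by a small positive rational number, we obtain a map $S$ with $|Sz|_\infty\le\frac14|z|_\infty$. Put

$$Z_k(\rho,\alpha)=\rho\,e_{X_1}+\tfrac1k(\rho\,e_{q_0}+\rho\,e_h+\alpha\,e_r),\qquad z_j=S^jZ_k(1,\alpha).$$

Then $z_j$ is a positive multiple of the code of the $j$th configuration. For $0\le\alpha\le1$ it follows that

$$z_j\ne0,\qquad|z_j|_\infty\le4^{-j},\qquad\big[(z_j)_r\ge0\text{ for all }j\ge1\big]\iff\alpha\ge\omega_k. \tag{9}$$

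### Step 3°. The dynamics and the rules

The state is $x=(\mu,\xi,\dot\xi)$, with $x(0)=0$. Here $\mu$ satisfies (6), and

$$\xi=(a,b,g,\alpha)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R,\qquad\ddot\xi=v'-v'',$$

with controls $v',v''\in\mathbb R^{2d+2}_+$. Define the linear function

$$\theta=\mu_2-8\mu_1+\tfrac{79}5\mu_0.$$

We impose the following rules on the vector $x$. The symbols $\dot a,\dot b,\dot g,\dot\alpha$ denote components of $x$.

**(R1)** $0\le\alpha\le\mu_0$.

**(R2)** If $\mu_1>2\mu_0$, then $\dot\alpha=0$.

**(R3)** If $2\mu_0<\mu_1<3\mu_0$, then $a=b=Z_k(\mu_0,\alpha)$ and $g=\mu_0$.

**(R4)** If $3\mu_0<\mu_1<4\mu_0$, then $|a|_\infty\le4\theta$, $|b|_\infty\le4\theta$, $a_r\ge0$, and all four of the following hold:

$$\dot a=0\ \text{ or }\ g\le-\theta;\qquad\dot b=0\ \text{ or }\ g\ge\theta;$$

$$\dot g\ge0\ \text{ or }\ b=Sa;\qquad\dot g\le0\ \text{ or }\ a=b.$$

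Suppose that $u_0=\beta$, the origin of time being placed at the center of the pulse. For $t\le1$ we have $\mu_1\le2\mu_0$, since $u_0$ vanishes before $-1$. For $t\ge1$,

$$\mu_0=1,\qquad\mu_1=t,\qquad\mu_2=t^2+\tfrac15,\qquad\theta=(4-t)^2. \tag{10}$$

Thus the premises of (R2), (R3) and (R4) mean $t>2$, $2<t<3$ and $3<t<4$, respectively.

### Step 4°. The rules as zeros of a quadratic form

The premises in (R2)–(R4) are strict inequalities. Hence the rules can be written using only "and", "or", and conditions $\psi(x)\le0$, where $\psi$ is built from rational linear operations and positive parts. Note here that $\min\{\phi,\psi\}=\phi-(\phi-\psi)^+$.

Replace each condition $\psi\le0$ by the function $\psi^+$, each "and" by a sum, and each "or" by a minimum. We obtain a function $\Phi\ge0$ that vanishes exactly where all the rules hold. Its expression has the same shape for every $k$; only some coefficients depend on $k$.

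Number the occurrences of the positive part in $\Phi$ in their order of evaluation. To the $i$th occurrence attach two new controls $y_i',y_i''\ge0$. Let $\ell_i(x,y)$ be its argument, with every earlier occurrence $j$ replaced by $y_j'$. Let $\ell(x,y)$ be the result of making all these replacements in $\Phi$. Both $\ell_i$ and $\ell$ are linear forms. Put

$$P_i=(y_i'-y_i''-\ell_i)^2+2y_i'y_i''=(y_i')^2+(y_i'')^2-2\ell_i(y_i'-y_i'')+\ell_i^2.$$

For $y\ge0$, the first expression shows that $P_i\ge0$, with equality exactly when $y_i'=\ell_i^+$ and $y_i''=(-\ell_i)^+$.

Let $P=\sum_i\Lambda_iP_i$ with positive weights $\Lambda_i$. By induction on $i$, for $y\ge0$ the equation $P(x,y)=0$ has exactly one solution $y=Y(x)$. The map $Y$ is continuous, $Y(0)=0$, and $\ell(x,Y(x))=\Phi(x)$.

We choose integer weights for which $P(0,\cdot)$ is positive definite on the whole $y$-space. This is possible because the second expression for $P_i$ gives, for all real $y$,

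$$P_i\ge\tfrac12\big((y_i')^2+(y_i'')^2\big)-3\ell_i^2,$$

and $\ell_i(0,y)$ involves only controls with smaller indices. If a weighted sum of $P_1,\dots,P_{i-1}$ at $x=0$ is positive definite in those controls, then a large multiple of that sum plus $P_i$ is positive definite in the controls with indices up to $i$. Suitable weights can be found by search.

### Step 5°. The problem $\mathcal P_k$

The control is $u=(u_0,v',v'',y)\ge0$. Put $V=512(2d+2)$ and $\Sigma v=\sum_i(v_i'+v_i'')$. Define

$$J_T(u)=J_T^0(u_0)+(\mu_1-4\mu_0-\alpha)^2\big|_{t=T}+\int_0^T\big(P(x,y)+\ell(x,y)^2+(\Sigma v-V\mu_0)^2\big)\,dt. \tag{11}$$

This problem has the form (1)–(3). Its data are computable from $k$, and its dimensions $n_0,m_0$ do not depend on $k$. Moreover,

$$\langle Ru,u\rangle=u_0^2+P(0,y)+\ell(0,y)^2+(\Sigma v)^2.$$

This form is nonnegative everywhere and is positive on the orthant away from zero. Hence Assumptions 2.1 and 2.2 hold.

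Each term in (11) is nonnegative on admissible controls, so $J_T\ge0$. Since $x$ and $\Phi$ are continuous, $J_T(u)=0$ holds exactly when:

- $u_0$ is zero or has the form (7);
- $\Sigma v=V\mu_0$ and $y=Y(x)$ almost everywhere;
- the rules hold at every time;
- $\mu_1=4\mu_0+\alpha$ at the final time.

### Step 6°. A nonzero zero forces $\omega_k\le1$ and $T\ge5+\omega_k$

Let $J_T(u)=0$ with $u\ne0$. If $u_0=0$, we obtain successively $\mu=0$, $v'=v''=0$, $x=0$ and $y=0$, a contradiction. So $u_0$ has the form (7).

Scale $u$ so that $\rho=1$, and shift time so that $\bar t=0$. The time interval becomes $[t_-,t_+]$, with $t_-\le-1$ and $t_+\ge1$, and (10) applies. The terminal condition and (R1) give $t_+=4+\alpha(t_+)\ge4$. By (R1) and (R2), $\alpha$ is a constant in $[0,1]$ on $[2,t_+]$. Define $z_j$ using this constant.

We claim that for every $j\ge0$ there is $t_j\in[3,4)$ with

$$a(t_j)=z_j,\qquad g(t_j)\ge\theta(t_j),$$

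and that $t_j>3$ for $j\ge1$. For $j=0$, take $t_0=3$ and use (R3) and continuity.

Suppose that $t_j$ has been found. By (R4), $a$ remains equal to $z_j$ as long as $g>-\theta$. But $z_j\ne0$, while $|a|_\infty\le4\theta\to0$ as $t\uparrow4$. Hence there is a first time $s\in(t_j,4)$ at which $g=-\theta$.

Let $s'$ be the last time in $[t_j,s)$ at which $g\ge\theta$. On $(s',s)$ we have $|g|<\theta$, so both $a$ and $b$ are constant there. Since $g(s')>0>g(s)$, there is a point of $(s',s)$ with $\dot g<0$. At that point (R4) gives $b=Sa$. Therefore $b(s)=z_{j+1}$.

Next, $b$ remains equal to $z_{j+1}\ne0$ as long as $g<\theta$. As before, there is a first time $t_{j+1}\in(s,4)$ at which $g=\theta$. Let $s''$ be the last time in $[s,t_{j+1})$ at which $g\le-\theta$. On $(s'',t_{j+1})$ both $a$ and $b$ are constant, and $\dot g>0$ at some point. Thus $a(t_{j+1})=b(t_{j+1})=z_{j+1}$. The claim follows.

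The condition $a_r\ge0$ in (R4), together with (9), now yields $\omega_k\le\alpha\le1$. Finally,

$$T=t_+-t_-\ge5+\alpha\ge5+\omega_k.$$

### Step 7°. Construction of a zero

Conversely, let $\omega_k\le1$ and $T\ge5+\omega_k$. We work on the interval $[4+\omega_k-T,\,4+\omega_k]$, take $u_0=\beta$, and define $z_j$ with $\alpha=\omega_k$.

By a *move* we mean a motion along a segment from rest to rest, with constant acceleration during the first half of the time and the opposite acceleration during the second half. A displacement $D$ in time $\delta$ requires acceleration $4D/\delta^2$.

Set $\xi=0$ for $t\le1$. During $[1,2]$ move to $\xi=(z_0,z_0,1,\omega_k)$, and stay there until $t=3$. From $t=2$ on, keep $\alpha=\omega_k$.

For $j=0,1,\dots$, divide $[4-2^{-j},\,4-2^{-j-1}]$ into four equal parts. At the start of this interval $a=b=z_j$ and $g=4^{-j}$. Perform the following moves, keeping the other components fixed:

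1. move $b$ to $z_{j+1}$;
2. move $g$ to $-4^{-j}$;
3. move $a$ to $z_{j+1}$;
4. move $g$ to $4^{-j-1}$.

On this interval $4^{-j-1}\le\theta\le4^{-j}$. Hence $g\ge\theta$ during the first move, and $g\le-\theta$ during the third. During the second move $g$ decreases and $b=Sa$. During the fourth, $g$ increases and $a=b$. The vectors $a,b$ stay on the segment $[z_j,z_{j+1}]$, so (9) gives $|a|_\infty,|b|_\infty\le4\theta$ and $a_r\ge0$. Thus (R4) holds. Rules (R1)–(R3) hold by construction.

Each of these moves lasts $2^{-j-3}$ and displaces each coordinate by at most $2\cdot4^{-j}$. The coordinate accelerations are therefore at most $512$, and the same bound holds on $[1,2]$. As $t\uparrow4$, the components $a,b,g$ and their velocities tend to zero. Put $a=b=0$ and $g=0$ for $t\ge4$.

Then $\xi$ has a Lipschitz derivative, and $\sum_i|\ddot\xi_i|\le V\mu_0$ almost everywhere. Take for $v',v''$ the positive and negative parts of $\ddot\xi$, and add the same nonnegative function to $v_1'$ and $v_1''$ so that $\Sigma v=V\mu_0$. Set $y=Y(x)$.

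At the final time, $\mu_1=4+\omega_k=4\mu_0+\alpha$. By Step 5°, we have obtained a bounded admissible control with $J_T(u)=0$ and a nonzero terminal state.

### Step 8°. Conclusion

Steps 6° and 7° and Proposition 2.1 prove (8). In particular, $\tau=\infty$ is attained.

Let $\tau>0$ be finite and left-computable. Choose a rational $\sigma>0$ with $\tau/\sigma\in[5,6]$, and then $k$ with $\omega_k=\tau/\sigma-5$. Dividing $A,B,Q,E,R$ in $\mathcal P_k$ by $\sigma$ stretches time by the factor $\sigma$. This preserves the requirements in (iii) and gives $T^*=\tau$. Theorem 2.1 is proved. □

### Step 9°. Proof of Corollary 2.1

(a) Take $\mathcal P_k$ with an uncomputable $\omega_k\in(0,1)$. An algorithm deciding (4) for rational $T$ would compute $T^*$ by bisection.

For $T<T^*$, the term $|x(T)|^4=O(\|u\|_2^4)$ is dominated near zero by $c\|u\|_2^2$, so $\hat u=0$ is a weak local minimizer of the modified cost. For $T\ge T^*$, small positive multiples of the control from Step 7° have negative modified cost.

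(b) From any Turing machine we can compute $k$ such that $W_k=\{2\}$ if the machine halts and $W_k=\emptyset$ otherwise. By (8), $T^*=\infty$ in the first case and $T^*=5$ in the second.

(c) Take the problems from (b), fix $T=5$, and let $x(0)$ be free. In $J^0_T$ replace $\mu(T)$ by $\mu(T)-e^{TA_0}\mu(0)$, where $A_0$ is the nilpotent state matrix of (6). This vector consists of the moments of $u_0$, so $J_T^0$ stays nonnegative. Add $|x(0)|^2$ to (11), and call the result $\tilde J$.

The functional $\tilde J$ is nonnegative. Its zeros have $x(0)=0$ and are those of $J_5$. The compactness argument of Proposition 2.1, applied in $\mathbb R^n\times L^2$, shows that $\tilde J$ is coercive in $(x(0),u)$ exactly when it has no nonzero zero. This happens exactly when the machine halts.

Rescale time to $[0,1]$. Introduce a state $x^0$ whose derivative is the integrand of $\tilde J$, and let $F$ be the endpoint part of $\tilde J$ plus $x^0(1)-x^0(0)+x^0(0)^2$. Along the zero extremal, the adjoint variable of $x^0$ equals one and all other multipliers vanish. The critical cone is given by $u\ge0$, the linear state equations, and $\dot x^0=0$. On it $\Omega=2\tilde J+2x^0(0)^2$, which proves the assertion. □

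## 4. Proof of Theorem 2.2

If there is one inequality, then $U\cup(-U)=\mathbb R^m$, so Assumption 2.2 makes $R$ positive definite. It is therefore enough to prove the first statement.

### Step 1°. The Jacobi equation

Consider the system

$$\dot x=Ax+Bu,\qquad-\dot p=A^\top p+Qx+E^\top u,$$

$$u=\arg\min_{v\in U}\big\{\langle Rv,v\rangle+2\langle Ex+B^\top p,v\rangle\big\},$$

with the boundary conditions

$$x(0)=0,\qquad p(0)\ne0,\qquad p(T)=Nx(T). \tag{12}$$

By the Karush–Kuhn–Tucker conditions, the minimizer is a continuous piecewise linear function of $\zeta=(x,p)$. The system thus has the form $\dot\zeta=\Gamma(\zeta)$. Here $\Gamma$ is Lipschitz, and $\Gamma(\zeta)=\Gamma_i\zeta$ on finitely many closed rational polyhedral cones $K_i$ covering $\mathbb R^{2n}$, with rational matrices $\Gamma_i$.

For any control, the gradient of $J_T$ is $2(Ru+Ex+B^\top p)$, where $p$ solves the adjoint equation with $p(T)=Nx(T)$. For a solution of the system and (12), the minimum condition on the cone $U$ gives

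$$J_T(u)=\int_0^T\langle Ru+Ex+B^\top p,u\rangle\,dt=0.$$

Moreover $u\ne0$, since $u=0$ would imply $x=0$ and $p=0$. By Proposition 2.1, such a solution can exist only if $T\ge T^*$.

At $T=T^*$ we have $J_T\ge0$, and Proposition 2.1 provides a nonzero minimizer. Its first-order conditions are the system above. We have $p(0)\neq0$, because otherwise $\zeta\equiv0$ by uniqueness. Hence

$$T^*=\min\{T>0:\ \dot\zeta=\Gamma(\zeta)\text{ has a solution satisfying (12)}\}. \tag{13}$$

### Step 2°. Finitely many arcs

On a compact interval, every solution consists of finitely many arcs, each contained in one cone $K_i$. This is the non-Zeno property of Çamlıbel, Pang and Shen (2006). We include a proof.

Define the Picard iterates $\zeta_0\equiv\zeta(0)$ and $\zeta_{l+1}(t)=\zeta(0)+\int_0^t\Gamma(\zeta_l)\,ds$. Then $\zeta-\zeta_l=O(t^{l+1})$. A polynomial curve stays in one of the cones for small $t\ge0$. By induction, each $\zeta_l$ is polynomial and stays in one cone for small $t\ge0$.

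Some cone $K_i$ occurs for infinitely many $l$. For these $l$ we have $\dot\zeta-\Gamma_i\zeta=O(t^{l+1})$, and therefore

$$e^{t\Gamma_i}\zeta(0)-\zeta_l(t)=O(t^{l+1}).$$

Let $\gamma\ge0$ be one of the linear inequalities defining $K_i$. The analytic function $\gamma(e^{t\Gamma_i}\zeta(0))$ is bounded below by $-O(t^{l+1})$ for arbitrarily large $l$. Hence it is nonnegative for small $t\ge0$. Thus $e^{t\Gamma_i}\zeta(0)$ stays in $K_i$ for small $t\ge0$, and it equals $\zeta(t)$ by uniqueness.

The same argument applies at every time and in both directions. Compactness completes the proof.

### Step 3°. A finite-dimensional description

Fix a solution $\zeta^*$ attaining the minimum in (13), and divide $[0,T^*]$ into arcs as in Step 2°. On each arc consider the analytic functions $\phi=\gamma(\zeta^*(\cdot))$, where $\gamma$ runs through the inequalities defining its cone. Refine the partition so that, on each closed subinterval, each of these functions satisfies one of two alternatives:

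- $\phi$ vanishes identically;
- some derivative $\phi^{(j_0)}$ has no zero, and none of the derivatives of order $0,\dots,j_0-1$ changes sign.

One of the alternatives holds in a small one-sided neighborhood of any point: if $\phi\not\equiv0$, take for $j_0$ its order of vanishing at that point. Both alternatives pass to subintervals. So a finite refinement exists.

Let $K_{i_1},\dots,K_{i_L}$ be the resulting sequence of cones. For $\eta=(p_0,\delta_1,\dots,\delta_L)$, form the curve that starts at $(0,p_0)$ and follows $\dot\zeta=\Gamma_{i_l}\zeta$ for time $\delta_l$, successively for $l=1,\dots,L$. Let $\eta^*$ be the parameter of $\zeta^*$.

Let $\mathcal A$ be the algebra over $\mathbb Q$ generated by the coordinates of $\eta$ and the entries of the matrices $e^{\delta_l\Gamma_{i_l}}$. Its elements are computable analytic functions, and it is closed under partial differentiation. Put

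$$\mathcal I=\{f\in\mathcal A:\ f(\eta^*)=0\}.$$

We claim that every common zero $\eta$ of $\mathcal I$ sufficiently close to $\eta^*$ gives a solution of the Jacobi equation and of (12), with horizon $\Theta(\eta)=\sum_l\delta_l$.

Near $\eta^*$ we have $p_0\ne0$ and all $\delta_l>0$. The components of $p(\Theta)-Nx(\Theta)$ belong to $\mathcal I$, so (12) holds. It remains to check that each arc lies in its cone.

The values of each function $\phi$ and of its derivatives at the ends of its arc are elements of $\mathcal A$. In the first alternative they all belong to $\mathcal I$, so $\phi$ still vanishes identically.

In the second alternative, $\phi^{(j_0)}$ keeps its strict sign by continuity. The end values of the lower derivatives also keep their signs, zero included. If $\phi^{(j+1)}$ does not change sign, then $\phi^{(j)}$ is monotone. Its end values do not have opposite signs, so it does not change sign either. Descending to $j=0$, we find $\phi\ge0$. The claim follows.

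### Step 4°. Computability

We use a standard desingularization argument; compare Wilkie (1996). Choose $f_1,\dots,f_e\in\mathcal I$ with linearly independent gradients at $\eta^*$, with $e$ as large as possible. After renumbering the coordinates,

$$\Delta=\det\frac{\partial(f_1,\dots,f_e)}{\partial(\eta_1,\dots,\eta_e)}$$

is nonzero at $\eta^*$. In a small neighborhood of $\eta^*$, the equations $f_1=\dots=f_e=0$ define a connected analytic manifold $\mathcal M$ with coordinates $\eta_i$, $i>e$, on which $\Delta\ne0$.

For $i>e$ and $f\in\mathcal A$, put

$$\mathcal D_if=\det\frac{\partial(f_1,\dots,f_e,f)}{\partial(\eta_1,\dots,\eta_e,\eta_i)}\in\mathcal A.$$

On $\mathcal M$, the operator $\mathcal D_i$ is $\Delta$ times differentiation with respect to the coordinate $\eta_i$. By the maximality of $e$, it maps $\mathcal I$ into $\mathcal I$. Induction on the order now shows that, for $f\in\mathcal I$, all derivatives of $f|_{\mathcal M}$ vanish at $\eta^*$. By analyticity, every element of $\mathcal I$ vanishes on $\mathcal M$.

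Shrinking $\mathcal M$ if necessary, we obtain from Step 3° and (13) that $\Theta\ge T^*$ on $\mathcal M$, with equality at $\eta^*$. Hence $\mathcal D_i\Theta\in\mathcal I$ for all $i>e$. These functions vanish on $\mathcal M$, so $\Theta\equiv T^*$ on $\mathcal M$.

Choose a point of $\mathcal M$ whose coordinates $\eta_i$, $i>e$, are rational. Its remaining coordinates form an isolated zero of the computable system $f_1=\dots=f_e=0$. Such a zero is computable: fix a closed rational box containing no other zero, subdivide it, and discard the sub-boxes on which the system is certified not to vanish. The value of $\Theta$ at this point is $T^*$, so $T^*$ is computable. □

**Remark 4.1** *Three questions are left open. First, Theorem 2.2 concerns each problem separately, and its proof does not give one algorithm that computes $T^*$ from the matrices. Second, the number $m_0$ in Theorem 2.1 is large, and we do not know whether two inequalities already allow an uncomputable conjugate time. Third, our construction uses the free right end, and we have not treated the boundary conditions $x(0)=x(T)=0$.*
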